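# A GRID-FREE PROOF OF THE REGRET BOUND FOR SIMPLIFIED SLICED SEQUENTIAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced sequential design calibrates a computer model by applying Bayesian optimization to its influential parameters. Jeong and Byon (2026) bounded the average regret of a simplified version of this design. In that version the influential parameters are known, the others stay fixed, and each query minimizes a lower confidence bound computed from the true posterior. The loss is a Gaussian process sample path whose partial derivatives have sub-Gaussian suprema. Their proof uses a sequence of grids and a second, full-dimensional algorithm. We prove the bound under the same assumptions with neither. The set on which the posterior confidence interval fails has small expected volume, so it is unlikely to cover a small cube at the minimizer, and one uncovered point is enough. The proof is self-contained and halves the first two terms of the bound.

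*Key words and phrases.* Bayesian optimization, effect sparsity, lower confidence bound, regret bound, sequential design.

## 1. Introduction

Computer models of engineering systems, such as building energy simulators, contain many parameters that must be estimated from field data. Simulation runs are costly, and often only a few parameters have much effect on the fit. Jeong and Byon (2026) exploit this in Ex-Sliced-Calib, a Bayesian optimization (BO) method that concentrates its search on the influential parameters.

Their main theorem, Theorem 4.1, concerns a simplified method that knows the influential parameters and holds the rest fixed. The loss is drawn from a Gaussian process (GP) with tail bounds on its partial derivatives. The theorem bounds the average regret by an information-gain term, a term of order $1/N$, and a residual due to the fixed parameters.

The difficulty in such a result is that the minimizer depends on the sample path. A posterior confidence interval is valid at any point chosen in advance, but it need not be valid at the minimizer. The customary remedy is to construct a grid for each round, require validity at all grid points, and round the minimizer to the grid.

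We instead let the interval fail on an arbitrary set and bound the *volume* of that set by Markov's inequality. A set of volume less than $h^d$ cannot contain a $d$-dimensional cube of side $h$, wherever the cube lies. The interval is therefore valid at some point near the minimizer, and the regret analysis needs nothing more.

Section 2 discusses earlier work. Section 3 gives the setting and the theorem, and Section 4 concludes. The complete proof is in Supplement A, and two variants of the statement are treated in Supplement B.

## 2. Literature review

Srinivas et al. (2010, Theorem 2) established the basic regret bound for confidence-bound BO on a continuous domain under a GP prior. We keep the outline of their argument: a Gaussian tail bound at the query, a comparison of acquisition values, and a log-determinant bound on the posterior variances. These ideas are theirs, and we reprove what we need. Our contribution is to replace their discretization step.

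For BO over a subset of coordinates, Li et al. (2017) obtained a bound with an additional residual. Shen and Kingsford (2023) scaled this residual by the influence of the fixed coordinates, and theirs is the closest predecessor of the theorem studied here. Song et al. (2022) weighted each omitted coordinate separately, as we do. Jeong and Byon (2026) follow Srinivas et al. and Shen and Kingsford. They compare the sliced algorithm with a full-dimensional one and control both posteriors on anisotropic grids.

The shortest route we know from existing results is to apply the analysis of Srinivas et al. to the slice and add a Lipschitz estimate for the fixed coordinates. We do not claim this reduction as new. It removes the second algorithm, but the whole grid argument remains inside the cited analysis.

Grids persist in recent work, including Mandl and Kekkonen (2026) and the treatment of the classical confidence schedule in Zheng (2026). The former apply Markov's inequality to the regret of failed rounds, which differs from our use of it. Zheng also obtains smaller confidence coefficients for the squared exponential kernel through entropy estimates. For Matérn kernels with noisy data, Wang (2026) averages observations near the optimum to obtain asymptotic optimism.

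The ingredients of our argument are classical elsewhere. Shrinking the domain toward the optimum, to produce a near-optimal set of known volume, is the device of Blum and Kalai (1999) for universal portfolios. Choosing a point outside an exceptional set of small measure is central to Garsia, Rodemich and Rumsey (1970). Interpreting pointwise Bayesian intervals through their average coverage goes back to Wahba (1983). To our knowledge, these ideas have not previously been used to prove the present bound.

## 3. Methodology

### 3.1. Problem formulation

Let $f$ be the loss on $\Theta=[0,1]^D$, and let $\theta^*$ be a minimizer. The coordinates are divided into an influential set $\mathcal K^I$ of size $d$ and a noninfluential set $\mathcal K^{NI}$ of size $D-d$. We write $\theta=(\theta^I,\theta^{NI})$. The regret of queries $\theta_1,\theta_2,\dots$ is

$$r_n=f(\theta_n)-f(\theta^*),\qquad R_N=\sum_{n=1}^N r_n .$$

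**Assumption 3.1.** *The loss $f$ is a centered GP with differentiable sample paths and a known continuous kernel $K$, with $K(\theta,\theta)\le\kappa$ for some $\kappa>0$. There are constants $b,c>0$ and $a_1,\dots,a_D\ge0$ such that*

$$P\Big(\sup_{\theta\in\Theta}|\partial_k f(\theta)|>a_k t\Big)\le c\,e^{-(t/b)^2},\qquad t>0,\quad k=1,\dots,D. \tag{1}$$

We write $a_k=\alpha_k$ on $\mathcal K^I$ and $a_k=\rho_k$ on $\mathcal K^{NI}$, with respective maxima $\alpha_{\max}>0$ and $\rho_{\max}\ge 0$. Condition (1) is Assumption A.2 of Jeong and Byon (2026), in the form (A.4)–(A.5) used in their proof. We need it at only one value of $t$, and we do not need their ordering $\rho_k\ll\alpha_k\le1$.

For a fixed $\lambda>0$, define the maximum information gain and its associated constant by

$$\gamma_N=\max_{\vartheta_1,\dots,\vartheta_N\in\Theta}\tfrac12\log\det\Big(I+\lambda^{-1}[K(\vartheta_i,\vartheta_j)]_{i,j\le N}\Big),\qquad C_1=\frac{8\kappa}{\log(1+\kappa/\lambda)}. \tag{2}$$

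By continuity, requiring distinct points gives the same supremum. Taking $\kappa=1$ and $\lambda=\tilde\sigma^2$ gives the constant $C_1=8/\log(1+\tilde\sigma^{-2})$ of Jeong and Byon. Their (A.32) has $\tilde\sigma^{2}$ in place of the usual $\tilde\sigma^{-2}$ inside the determinant. Since $\lambda$ is arbitrary, either definition is covered.

### 3.2. Sliced sequential design

Fix $\theta_0^{NI}$, and put $Q=[0,1]^d$ and $g(x)=f(x,\theta_0^{NI})$ for $x\in Q$.

> **Algorithm 1** (Simplified Ex-Sliced-Calib). Start with $\mathcal D_0=\emptyset$. For $n=1,2,\dots$:
>
> 1. Compute the posterior mean $\mu_{n-1}$ and standard deviation $\sigma_{n-1}$ of $g$ given $\mathcal D_{n-1}$.
> 2. Choose $x_n\in Q$ to minimize $\ell_n=\mu_{n-1}-\sqrt{\beta_n}\,\sigma_{n-1}$, breaking ties by a fixed measurable rule.
> 3. Evaluate $f$ at $\theta_n=(x_n,\theta_0^{NI})$ and add the result to the data to form $\mathcal D_n$.

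As in the original analysis, evaluations are exact and $\mu_{n-1},\sigma_{n-1}$ are the true posterior quantities. Each query is a function of earlier data, so the usual Gaussian conditioning formulas apply as if the design were fixed. This is the only fact about GPs that we use.

### 3.3. Regret bound analysis

Fix $\delta\in(0,1)$ and set $L=b\sqrt{\log(8Dc/\delta)}$. Throughout, $L>0$ and $\beta_n\ge0$, as is necessary for the schedule and the algorithm to be defined.

**Theorem 3.1.** *Let Assumption 3.1 hold, and run Algorithm 1 with a deterministic, nonnegative, nondecreasing sequence satisfying*

$$\beta_n\ \ge\ 2\log\frac{2\pi^2n^2}{3\delta}+2d\log\big(\alpha_{\max}DLn^2\big). \tag{3}$$

*Then, with probability at least $1-\delta$, for all $N\ge1$ simultaneously,*

$$\frac{R_N}{N}\le\sqrt{\frac{C_1\beta_N\gamma_N}{N}}+\frac{\pi^2}{6N}+L\sum_{k\in\mathcal K^{NI}}\rho_k. \tag{4}$$

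The schedule of Jeong and Byon (2026) is

$$\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+2d\log\big(\alpha_{\max}DLn^2\big)+2(D-d)\log\big(\rho_{\max}DLn^2+1\big). \tag{5}$$

It is increasing, and its last term is nonnegative, so it satisfies (3). Hence (4) implies their Theorem 4.1: with probability at least $1-\delta$,

$$\frac{R_N}{N}\le2\sqrt{\frac{C_1\beta_N\gamma_N}{N}}+\frac{\pi^2}{3N}+\rho_{\max}\,b\sqrt{\log\frac{8Dc}{\delta}}\,(D-d). \tag{6}$$

In (5) the "$+1$" lies outside the square root in $L$, as in their grid count (A.14) and as their discussion of $\rho_{\max}=0$ requires. In our copy of their equation (9), it appears under the root. Supplement B settles that reading as well.

Theorem 3.1 shows that the last term of (5) and the factors of two in (6) are unnecessary. It also holds whether or not $\alpha_{\max}DLn^2$ is an integer, or even at least one. A grid proof must address these cases because it uses this number as a count of points per axis.

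## 4. Conclusion

Under Assumption 3.1, the regret bound for simplified sliced design follows from one first-moment estimate, one comparison of acquisition values, and the log-determinant inequality. No grid, nearest-point map or auxiliary algorithm is needed. Like the original theorem, our result does not cover the full Ex-Sliced-Calib method, which learns the influential parameters, or a surrogate that differs from the true posterior.

## SUPPLEMENTARY MATERIAL

### A. Proof of Theorem 3.1

Put

$$s_n=\sigma_{n-1}(x_n),\qquad \delta_n=\frac{3\delta}{2\pi^2n^2},\qquad h_n=\frac1{\alpha_{\max}DLn^2}.$$

Then $\sum_n\delta_n=\delta/4$, and (3) says that $e^{-\beta_n/2}\le\delta_nh_n^d$.

**Step 1: The interval fails on a set of small volume.** Let

$$B_n=\big\{x\in Q:\ |g(x)-\mu_{n-1}(x)|>\sqrt{\beta_n}\,\sigma_{n-1}(x)\big\}.$$

Given $\mathcal D_{n-1}$, the point $x_n$ is fixed and each $g(x)$ is $\mathcal N(\mu_{n-1}(x),\sigma^2_{n-1}(x))$. The standard normal bound $P(|Z|>t)\le e^{-t^2/2}$ and Tonelli's theorem give

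$$P(x_n\in B_n)\le\delta_nh_n^d,\qquad E\,\mathrm{vol}(B_n)=\int_QP(x\in B_n)\,dx\le\delta_nh_n^d .$$

By Markov's inequality, $P(\mathrm{vol}(B_n)\ge h_n^d)\le\delta_n$. Now apply (1) with $t=L$ and take a union bound. Outside an event of probability at most $2\sum_n\delta_n+Dce^{-(L/b)^2}=5\delta/8$,

$$x_n\notin B_n\ \text{ and }\ \mathrm{vol}(B_n)<h_n^d\quad\text{for every $n$ with }h_n<1, \tag{S.1}$$

$$\sup_\Theta|\partial_kf|\le a_kL\quad\text{for every }k. \tag{S.2}$$

The rest of the proof is deterministic and assumes (S.1) and (S.2).

**Step 2: A small set cannot cover a cube.** Let $z=(\theta^*)^I$. We claim that some $w\in Q$ satisfies

$$\|w-z\|_\infty\le h_n\qquad\text{and}\qquad g(x_n)\le g(w)+2\sqrt{\beta_n}\,s_n .$$

If $h_n\ge1$, take $w=x_n$. Otherwise, the cube $(1-h_n)z+h_nQ$ lies in $Q$, contains $z$, and has volume $h_n^d$. By (S.1), it contains a point $w\notin B_n$. Using in turn $x_n\notin B_n$, the choice of $x_n$, and $w\notin B_n$, we obtain

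$$g(x_n)-2\sqrt{\beta_n}\,s_n\ \le\ \ell_n(x_n)\ \le\ \ell_n(w)\ \le\ g(w),$$

which proves the claim.

The point $(w,\theta_0^{NI})$ differs from $\theta^*$ by at most $h_n$ in each influential coordinate and by at most $1$ in each other coordinate. We combine the claim with (S.2), the mean value theorem, and $d\,\alpha_{\max}Lh_n\le n^{-2}$ to get

$$r_n\le2\sqrt{\beta_n}\,s_n+\frac1{n^2}+L\sum_{k\in\mathcal K^{NI}}\rho_k. \tag{S.3}$$

**Step 3: Summation.** Let $G_n=[K(\theta_i,\theta_j)]_{i,j\le n}$ be the kernel matrix of the realized queries, and take the empty determinant to be $1$. For a positive semidefinite $n\times n$ matrix $M$, the Schur complement of its leading block of order $n-1$ equals $\min\{v^TMv:v_n=1\}$. For $M=G_n$, this is the posterior variance $s_n^2$. For $M=I+G_n/\lambda$, it is a ratio of determinants. Since $v_n=1$ implies $\|v\|_2^2\ge1$,

$$\frac{\det(I+G_n/\lambda)}{\det(I+G_{n-1}/\lambda)}=\min_{v_n=1}\Big(\|v\|_2^2+\frac{v^TG_nv}{\lambda}\Big)\ \ge\ 1+\frac{s_n^2}{\lambda}. \tag{S.4}$$

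Multiplying over $n\le N$ gives $\sum_{n\le N}\log(1+s_n^2/\lambda)\le2\gamma_N$. Because $0\le s_n^2\le\kappa$, concavity gives $\log(1+s_n^2/\lambda)\ge(s_n^2/\kappa)\log(1+\kappa/\lambda)$. Hence $4\sum_{n\le N}s_n^2\le C_1\gamma_N$.

Summing (S.3), and using $\beta_n\le\beta_N$ and the Cauchy–Schwarz inequality, we conclude that

$$R_N\le\sqrt{C_1N\beta_N\gamma_N}+\frac{\pi^2}{6}+NL\sum_{k\in\mathcal K^{NI}}\rho_k .$$

Dividing by $N$ gives (4). $\square$

### B. Variants of the statement

Neither variant is needed for (4) or for (6) under the schedule (5).

**B1. Noisy evaluations.** Suppose that the evaluations carry independent $\mathcal N(0,\tau)$ errors with $\tau\le\lambda$, and that the posterior is computed under this model. Steps 1 and 2 are unchanged. The posterior variance becomes

$$s_n^2=\min_{v_n=1}\big\{v^TG_nv+\tau(\|v\|_2^2-1)\big\},$$

so (S.4) still holds. Theorem 3.1 therefore remains valid.

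**B2. The "$+1$" under the root.** Suppose that the last term of (5) is read as

$$2(D-d)\log\Big[\rho_{\max}Dn^2b\sqrt{\log(8Dc/\delta)+1}\Big].$$

This requires $\rho_{\max}>0$. The term is then negative in only finitely many initial rounds, say $n_0$ of them. If $n_0=0$, Theorem 3.1 applies directly.

Otherwise, apply Steps 1 and 2 to the rounds $n>n_0$. In the earlier rounds, (S.2) alone gives $r_n\le d\,\alpha_{\max}L+L\sum_{k\in\mathcal K^{NI}}\rho_k$. The bound on $R_N$ thus grows by at most $A=n_0d\,\alpha_{\max}L$. We may assume $\gamma_1>0$, since otherwise $f\equiv0$. If $\beta_1>0$, then $N\beta_N\gamma_N\ge\beta_1\gamma_1>0$. So (6) holds with $C_1$ replaced by $\max\{C_1,A^2/(\beta_1\gamma_1)\}$, which does not depend on $N$. The original statement, which asks only for some constant, permits this.

In the remaining case, $\beta_1=0$, this reading of the statement is false for every constant. Take $D=2$, $d=1$, $\delta=1/4$ and $f(x,u)=mZx$, where $Z$ is standard normal and $m>0$. Condition (1) holds with $b=\sqrt2\,m$, $c=\alpha_1=1$ and any $\rho_2>0$. Choose $\rho_2$ so that $\beta_1=0$. Then $\rho_2L\le3\delta/(8\pi^2L)$, so at $N=1$ the right side of (6) tends to $\pi^2/3$ as $m\to\infty$. Whatever the first query is, however, $r_1\ge m|Z|/2$ for one of the two signs of $Z$. For large $m$, the bound therefore fails with probability greater than $\delta$. This confirms that (5) is the intended schedule.
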